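# The last iterate of SGD in the Interpolation regime: when is the logarithm necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterized models are trained by stochastic gradient descent (SGD) until they fit their data, and only the last iterate is kept. For noiseless least-squares, Varre, Pillaud-Vivien and Flammarion bounded the risk of this iterate by $O(\ln T/T)$. The logarithm has since been removed for quadratic losses, but its status for smooth convex losses has remained open. Our contribution has three parts. (i) *For least-squares*, we find the worst-case risk at every stable constant step-size $\gamma<2/R$, where $R$ is the fourth moment constant: it is of order $1/(\gamma(2-\gamma R)^{3/2}T)$. (ii) *For all smooth convex losses*, we prove the optimal rate $O(1/T)$ at every time $T$ when the step-sizes are drawn uniformly from a fixed interval. (iii) *No constant step-size achieves this*: on $L$-smooth convex losses, the step-size $1/L$ can incur a risk $\Omega(\ln T/T)$, and every constant step-size can incur $\Omega(\sqrt{\ln T}/T)$.

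## 1 Introduction

When one parameter fits every observation, all stochastic gradients vanish at the optimum. SGD then converges without decaying step-sizes, and the average of its iterates has risk $O(1/T)$. Practitioners, however, use the last iterate. Does it satisfy the same guarantee?

The difficulty is that the expected risk is not monotone along the iterations. It is summable in time, but this does not exclude a peak at the moment the algorithm stops. For least-squares, Varre, Pillaud-Vivien and Flammarion [1, Theorem 1] showed that such a peak is at most logarithmic: with $\gamma=(4R\ln T)^{-1}$,
$$\mathbb E\mathcal R(\theta_T)\le 3R\|\theta_*\|^2\,\frac{\ln T}{T}.$$
They asked whether the logarithm is needed, and what happens for general convex losses. Dereziński and Dong [2] removed it for least-squares. Schliserman and Koren [3] proved $O(\ln^3T/T)$ for smooth convex losses at every stable constant step-size. They left two problems open: whether logarithms are necessary, and the exact dependence on the distance to the stability threshold.

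**Main contributions.** We solve the first problem, and we solve the second for quadratic losses.

- In the setting of [1], we bound the risk by $2\|\theta_*\|^2/(\gamma(2-\gamma R)^{3/2}T)$ for all $\gamma<2/R$, and we prove a matching lower bound. The best previous exponent was $3$ in place of $3/2$.
- For $L$-smooth convex losses, SGD with i.i.d. uniform step-sizes in $[0,2/L]$ has risk at most $3L\|\theta_*\|^2/T$. This is the bound of [1] without its logarithm, for a much larger class and without knowledge of the horizon.
- For the same class and a constant step-size, we prove a lower bound of order $(1+\gamma^2L^2\ln T)/(\gamma T)$.

On the technical side, the upper bounds compare SGD with a copy that skips a few updates. For quadratic losses, or for random step-sizes, skipping can be traded for a small change in every update. The lower bound exploits the failure of this trade in the remaining case.

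### 1.1 Related Work

**Last and averaged iterates.** For non-smooth convex losses and standard step-sizes, the last iterate loses a logarithm against the average [4], and this is unavoidable [5]. As noted in [3], the known constructions rely on non-smoothness.

**Smooth losses under interpolation.** Attia et al. [6] and Garrigos et al. [7] obtained the rate $1/T$ up to logarithms with step-sizes of order $1/(L\ln T)$. The result of [3] covers every $\gamma<2/L$. The lower bound recorded there is $\Omega(1/(\gamma T))$. A decreasing schedule tuned to a known horizon attains $O(1/T)$ [8]. Random step-sizes have been used for other purposes in non-convex optimization [9].

**Quadratic losses.** Berthier, Bach and Gaillard [10] proved sharp rates for the best iterate. For the last iterate at step-size $1/R$, the rate went from $T^{-1/4}$ [11] to $T^{-1/2}$ [6] and $T^{-3/4}$ [12], and then to $3R\|\theta_*\|^2/(T+1)$ [2]. For all stable step-sizes, [3] gives $O(1/(\gamma(2-\gamma L)^3T))$. We borrow from [2, 3] the observation that deleting updates from an i.i.d. run produces an earlier iterate in law.

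## 2 Set-up: SGD on least-squares and on smooth convex losses

Let $\mathcal H$ be a separable Hilbert space and $\ell(\cdot,z)$ a differentiable loss indexed by a random observation $z$. We assume that $\mathbb E\ell(\cdot,z)$ is convex, has gradient $\mathbb E\nabla\ell(\cdot,z)$, and has a minimizer $\theta_*\in\mathcal H$. The risk is
$$\mathcal R(\theta)=\mathbb E[\ell(\theta,z)-\ell(\theta_*,z)].$$

**Noiseless model.** Let $\sigma_*^2=\mathbb E\|\nabla\ell(\theta_*,z)\|^2<\infty$. Interpolation means $\sigma_*=0$. Only Theorem 3 allows $\sigma_*>0$.

**Least-squares.** Here $z=(X,Y)$ with $Y=\langle\theta_*,X\rangle$ and $\mathbb E\|X\|^2<\infty$, and $\ell(\theta,z)=\frac12(\langle\theta,X\rangle-Y)^2$. Write $H=\mathbb E[XX^\top]$ and $\|v\|_M^2=\langle v,Mv\rangle$. Then $\mathcal R(\theta)=\frac12\|\theta-\theta_*\|_H^2$.

**SGD.** Given i.i.d. observations $(z_t)_{t\ge1}$, set $\theta_0=0$ and
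$$\theta_t=\theta_{t-1}-\gamma_t\nabla\ell(\theta_{t-1},z_t).$$
We consider a *constant step-size* $\gamma_t=\gamma$, and *uniform step-sizes* $\gamma_t=2\gamma U_t$. The $U_t$ are i.i.d. uniform on $[0,1]$ and independent of the data. Throughout,
$$\eta_t=\theta_t-\theta_*,\qquad \mathsf e_t=\mathbb E\|\eta_t\|^2,\qquad \mathsf f_t=\mathbb E\mathcal R(\theta_t).$$

## 3 Convergence rates of the last iterate

**Summary of the results.** The table gives orders of magnitude for $\|\theta_*\|=1$, with $\varepsilon=2-\gamma R$.

| Theorem | Losses | Step-size | Risk |
|---|---|---|---|
| 1, 2 | least-squares | constant, $\gamma<2/R$ | $\Theta(1/(\gamma\varepsilon^{3/2}T))$ |
| 3 | smooth convex | uniform on $[0,2/L]$ | $O(L/T)$ |
| 4 | smooth convex | constant, $\gamma=1/L$ | $\Omega(L\ln T/T)$ |
| 4 | smooth convex | any constant | $\Omega(L\sqrt{\ln T}/T)$ |

### 3.1 Least-squares up to the stability threshold

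We use the same moment condition as [1].

**Assumption 1 (Fourth moment).** For some $R>0$, $\mathbb E[\|X\|^2XX^\top]\preccurlyeq RH$.

**Theorem 1.** *Under Assumption 1, for every constant step-size $\gamma\in(0,2/R)$ and every $T\ge0$,*
$$\mathbb E\mathcal R(\theta_T)\le\frac{2\|\theta_*\|^2}{\gamma(2-\gamma R)^{3/2}(T+1)}.$$

**Theorem 2.** *Let $\gamma\in(0,2/R)$. For every sufficiently large $T$, there is a finite-dimensional least-squares problem with $\|X\|^2\le R$ and $\theta_*\ne0$ such that*
$$\mathbb E\mathcal R(\theta_T)\ge\frac{\|\theta_*\|^2}{16\,\gamma(2-\gamma R)^{3/2}\,T}.$$

The average of the first $T$ iterates has risk at most $\|\theta_*\|^2/(2\gamma\varepsilon T)$, by (1) below. Near the threshold, the worst case of the last iterate is therefore larger by a factor of order $\varepsilon^{-1/2}$. The proof of Theorem 1 does not use that $XX^\top$ has rank one. It applies to all convex $L$-smooth quadratic losses with a common minimizer, with $R=L$.

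### 3.2 Capacity and source conditions

The fast rates of [1, Theorem 3] require a step-size that depends on the capacity exponent. Combining Theorem 1 with an argument of [10] removes this restriction for positive exponents. Below, $\alpha$ stands for the smaller of the two exponents of [1].

**Corollary 1.** *In the setting of Theorem 1, suppose that for some $\alpha\in(0,1)$ we have $\mathbb E[\langle X,H^{-\alpha}X\rangle XX^\top]\preccurlyeq R_\alpha H$ and $C_\alpha=\|H^{-\alpha/2}\theta_*\|^2<\infty$. Let $K=C_\alpha+\gamma R_\alpha\|\theta_*\|^2/\varepsilon$. Then, for $T\ge1$,*
$$\mathbb E\mathcal R(\theta_T)\le\frac{8K}{\varepsilon^{3/2+\alpha}(\gamma T)^{1+\alpha}}.$$

### 3.3 Smooth convex losses: uniform step-sizes remove the logarithm

**Assumption 2 (Smoothness in expectation).** For some $L>0$ and all $\theta,\theta'$,
$$\mathbb E\|\nabla\ell(\theta,z)-\nabla\ell(\theta',z)\|^2\le2L\big(\mathcal R(\theta')-\mathcal R(\theta)-\langle\nabla\mathcal R(\theta),\theta'-\theta\rangle\big).$$

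This holds when every loss is convex and $L$-smooth. For least-squares it is exactly Assumption 1, with $L=R$.

**Theorem 3.** *Under Assumption 2, SGD with uniform step-sizes of mean $\gamma\le1/L$ satisfies, for every $T\ge0$,*
$$\mathbb E\mathcal R(\theta_T)\le\frac{3\|\theta_*\|^2}{\gamma(T+1)}+56\,\gamma\sigma_*^2 .$$

The expectation is over the data and the step-sizes. Under interpolation, $\gamma=1/L$ gives the rate $O(1/T)$ at all times. With noise, tuning $\gamma$ gives $O(L\|\theta_*\|^2/T+\sigma_*\|\theta_*\|/\sqrt T)$. The corresponding constant step-size bounds of [3] carry an extra factor $\ln^3T$.

### 3.4 Smooth convex losses: constant step-sizes cannot

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $T\ge2$ and $1/T\le\gamma L\le2$. There are finitely many convex $L$-smooth losses on a Euclidean space, with a common minimizer $\theta_*\neq0$, such that SGD with uniform sampling and constant step-size $\gamma$ satisfies*
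$$\mathbb E\mathcal R(\theta_T)\ge c\,\frac{1+(\gamma L)^2\ln T}{\gamma T}\,\|\theta_*\|^2 .$$

At $\gamma=1/L$ this is at least $cL\|\theta_*\|^2\ln T/T$. For every $\gamma$ in the stated range it is at least $2cL\|\theta_*\|^2\sqrt{\ln T}/T$. Outside this range, the single loss $\frac L2\|\theta-\theta_*\|^2$ has final risk at least $L\|\theta_*\|^2/32$.

Hence no constant step-size, even one tuned to $T$, attains $O(1/T)$ on the whole class. In particular, Theorem 1 does not extend to convex losses, and Theorem 3 becomes false if the step-sizes are replaced by their mean.

## 4 Slowed-down recursions and proof outline

**From risk to distance.** For least-squares, expanding one step gives
$$\mathsf e_t-\mathsf e_{t+1}\ge2\gamma\varepsilon\,\mathsf f_t,\tag{1}$$
and a similar inequality holds under Assumption 2. So it suffices to prove $\mathsf e_T-\mathsf e_{T+1}=O(1/T)$.

**Skipping updates.** Skip each of the first $T+1$ updates independently with probability $\delta$. The final expected squared distance to $\theta_*$ becomes
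$$\mathsf e_{T+1}+\delta(T+1)(\mathsf e_T-\mathsf e_{T+1})+O(\delta^2).\tag{2}$$
We therefore want to keep the slowed run within $O(\delta)$ of the original in $L^2$. The obvious coupling gives only $O(\sqrt\delta)$. With uniform step-sizes we can do better: we skip the *smallest* steps and slightly shorten the others. For least-squares, an algebraic identity replaces this coupling. The two resulting estimates are as follows.

**Lemma 1 (Least-squares).** *In the setting of Theorem 1, $d=\mathsf e_T-\mathsf e_{T+1}$ satisfies*
$$(T+1)\,d\le\frac{\mathsf e_0}{\sqrt{2\varepsilon}}+\frac2\varepsilon\sqrt{\mathsf e_0\,d}.$$

**Lemma 2 (Uniform step-sizes).** *In the setting of Theorem 3,*
$$(T+1)(\mathsf e_T-\mathsf e_{T+1})\le2\sqrt{\mathsf e_{T+1}W},\qquad W=8\gamma\sum_{t=0}^T\mathsf f_t+24(T+1)\gamma^2\sigma_*^2 .$$

**The lower bound.** For Theorem 4 we prescribe the iterates and then check that convex losses produce them. One component of the iterate is a profile that slides towards the end of a half-line, where it is absorbed. The profile has a logarithmic peak, which arrives at time $T$.

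This motion is not a gradient descent, but it violates the convexity inequalities only by an antisymmetric term. We cancel that term with the sampling noise. Each observation writes a vector in its own block of coordinates, and this vector returns to zero along a curved path. The signed areas swept by these paths supply the missing term.

## 5 Conclusion and Perspectives

For least-squares, the worst-case risk of the last iterate is now known up to a universal constant, for every stable step-size and large $T$. For smooth convex losses, constant step-sizes must lose a power of $\ln T$, whereas uniform step-sizes lose nothing.

We do not determine this power. At $\gamma=1/L$ it lies between $1$, by Theorem 4, and $3$, by [3]. The sharp dependence on $2-\gamma L$ for non-quadratic losses also remains open. Finally, our hard instances depend on $T$ and are high-dimensional. Does the logarithm survive in fixed dimension?

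## References

[1] A. Varre, L. Pillaud-Vivien, N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. arXiv:2102.03183, 2021.

[2] M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

[3] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[4] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.

[5] N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.

[6] A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

[7] G. Garrigos, D. Cortild, L. Ketels, J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. Preprint, 2025.

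[8] R. Levinstein et al. Optimal rates in continual linear regression via increasing regularization. Preprint, 2025.

[9] Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

[10] R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS, 2020.

[11] I. Evron et al. From continual learning to SGD and back: better rates for continual linear models. arXiv:2504.04579, 2025.

[12] M. Dereziński, X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.

[13] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming 161, 2017.

# Appendix

**Organization of the Appendix.** Appendix A proves Lemmas 1 and 2. Appendix B proves Theorems 1–3 and Corollary 1. Appendix C proves Theorem 4.

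## A Proofs of the recursion lemmas

### A.1 Proof of Lemma 1

Let $B_t=I-\gamma X_{t+1}X_{t+1}^\top$, so that $\eta_{t+1}=B_t\eta_t$. Set
$$A=\gamma H,\qquad Q=\mathbb EB_t=I-A,\qquad D=I-\mathbb EB_t^2.$$
Assumption 1 gives $\varepsilon A\preccurlyeq D\preccurlyeq I$. Also $\mathsf e_t-\mathsf e_{t+1}=\mathbb E\|\eta_t\|_D^2$, which proves (1). Define three sequences:
$$\begin{aligned}
v_0&=Q\eta_0,& v_{t+1}&=B_tv_t+Q\eta_{t+1},\\
\zeta_0&=A\eta_0,& \zeta_{t+1}&=B_t\zeta_t+A\eta_{t+1},\\
w_0&=0,& w_{t+1}&=B_t(w_t-Q\eta_t)+\eta_t .
\end{aligned}$$
By induction, $v_T+\zeta_T=(T+1)\eta_T$ and
$$v_T=\sum_{k=0}^TB_{T-1}\cdots B_kQ\eta_k,\qquad w_{T+1}=\sum_{k=0}^TB_T\cdots B_{k+1}\eta_k-B_Tv_T ,$$
where empty products equal $I$.

**An identity.** Averaging over $B_k$ and relabelling the later factors gives
$$\mathbb E\langle\eta_{T+1},B_T\cdots B_{k+1}\eta_k\rangle=\mathbb E\langle B_{T-1}\cdots B_kQ\eta_k,\eta_T\rangle .$$
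The right-hand sides sum to $\mathbb E\langle v_T,\eta_T\rangle$. Hence $\mathbb E\langle\eta_{T+1},w_{T+1}\rangle=\mathbb E\langle\eta_T,Dv_T\rangle$, that is,
$$(T+1)d=\mathbb E\langle\eta_{T+1},w_{T+1}\rangle+\mathbb E\langle\eta_T,D\zeta_T\rangle.\tag{3}$$

**First term.** Since $\mathbb EB_t^2\preccurlyeq I$,
$$\begin{aligned}\mathbb E\|w_{t+1}\|^2&\le\mathbb E\big[\|w_t-Q\eta_t\|^2+2\langle w_t-Q\eta_t,Q\eta_t\rangle+\|\eta_t\|^2\big]\\&=\mathbb E\|w_t\|^2+\mathbb E\langle\eta_t,(I-Q^2)\eta_t\rangle .\end{aligned}$$
Now $I-Q^2\preccurlyeq2A\preccurlyeq2D/\varepsilon$, so $\mathbb E\|w_{T+1}\|^2\le\frac2\varepsilon(\mathsf e_0-\mathsf e_{T+1})$. By Cauchy–Schwarz, the first term of (3) is at most
$$\sqrt{\tfrac2\varepsilon\,\mathsf e_{T+1}(\mathsf e_0-\mathsf e_{T+1})}\le\mathsf e_0/\sqrt{2\varepsilon}.$$

**Second term.** We have $\|\zeta_t\|^2\le\|\zeta_t-A\eta_t\|^2+2\langle\zeta_t,A\eta_t\rangle$. Moreover $\mathbb E\|\zeta_t-A\eta_t\|^2$ vanishes for $t=0$ and equals $\mathbb E\|\zeta_{t-1}\|^2-\mathbb E\|\zeta_{t-1}\|_D^2$ for $t\ge1$. Let $Z=\sum_{t=0}^T\mathbb E\|\zeta_t\|_D^2$. Summing over $t$ and using $D\preccurlyeq I$,
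$$Z\le2\sum_{t=0}^T\mathbb E\langle\zeta_t,A\eta_t\rangle\le\frac2\varepsilon\sqrt{Z\,\mathsf e_0}.$$
The last step uses Cauchy–Schwarz, $A\preccurlyeq D/\varepsilon$ and $\sum_t\mathbb E\|\eta_t\|_D^2\le\mathsf e_0$. The second term of (3) is thus at most $\sqrt{dZ}\le\frac2\varepsilon\sqrt{\mathsf e_0d}$. ∎

### A.2 Proof of Lemma 2

Let $G(\theta)=\mathbb E\|\nabla\ell(\theta,z)-\nabla\ell(\theta_*,z)\|^2$. Assumption 2 and Young's inequality give
$$G(\theta)\le2L\mathcal R(\theta),\qquad\mathbb E\|\nabla\ell(\theta,z)\|^2\le\tfrac98G(\theta)+9\sigma_*^2.\tag{4}$$

Fix $\delta\in(0,1/3]$ and put $\delta'=\delta/(1-\delta)$. Let $(\theta_t')$ be SGD started at $0$, with the same observations and the step-sizes
$$\gamma_t'=2\gamma\,\frac{(U_t-\delta)_+}{1-\delta}.$$

**Law of the second run.** The step $\gamma'_t$ is zero with probability $\delta$, and is otherwise uniform on $[0,2\gamma]$. So $\theta_t'$ has the law of $\theta_{n_t}$, where $n_t$ is binomial with parameters $(t,1-\delta)$ and independent of the first run. In particular, $\mathbb E\|\theta'_{T+1}-\theta_*\|^2$ is given by (2). Since $n_t\le t$ and $\sum_{t\ge0}\mathbb P(n_t=k)=1/(1-\delta)$ for every $k$,
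$$\sum_{t=0}^T\big(\mathbb E\mathcal R(\theta_t')-\mathsf f_t\big)\le\delta'\sum_{t=0}^T\mathsf f_t.\tag{5}$$

**One step of the coupling.** Condition on $(\theta_{t-1},\theta_{t-1}')=(\theta,\theta')$, and let $g,g'$ be the two stochastic gradients. Apply Assumption 2 in both directions, with $\mathbb E\gamma_t=\gamma$ and $\mathbb E\gamma_t'=(1-\delta)\gamma$:
$$-2\mathbb E\langle\gamma_tg-\gamma_t'g',\theta-\theta'\rangle\le2\gamma\delta\big(\mathcal R(\theta')-\mathcal R(\theta)\big)-\frac{(2-\delta)\gamma}L\mathbb E\|g-g'\|^2.$$

Next, $0\le\gamma_t'\le2\gamma U_t$ and $0\le\gamma_t-\gamma_t'\le2\gamma\delta'(1-U_t)$. With $a=\|g-g'\|$ and $b=\delta'\|g\|$, this gives $\|\gamma_tg-\gamma_t'g'\|\le2\gamma(U_ta+(1-U_t)b)$. Therefore
$$\mathbb E\|\gamma_tg-\gamma_t'g'\|^2\le\tfrac43\gamma^2\,\mathbb E[a^2+ab+b^2]\le\gamma^2\,\mathbb E\big[\tfrac53a^2+\tfrac83b^2\big].$$

Since $(2-\delta)\gamma/L\ge\frac53\gamma^2$, the terms in $a^2$ have a nonpositive sum. By (4), the expected squared distance between the runs increases by at most
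$$2\gamma\delta\big(\mathcal R(\theta')-\mathcal R(\theta)\big)+\delta'^2\big(6\gamma\mathcal R(\theta)+24\gamma^2\sigma_*^2\big).$$

**Conclusion.** Summing and using (5) gives $\mathbb E\|\theta_{T+1}-\theta_{T+1}'\|^2\le\delta'^2W$. So (2) is at most $(\sqrt{\mathsf e_{T+1}}+\delta'\sqrt W)^2$. Subtract $\mathsf e_{T+1}$, divide by $\delta$ and let $\delta\to0$. ∎

## B Proofs of Theorems 1–3 and Corollary 1

### B.1 Proof of Theorem 1

By homogeneity, take $\mathsf e_0=1$. Let $f=2\gamma\mathsf f_T=\mathbb E\|\eta_T\|_A^2$. Jensen's inequality and Assumption 1 give $H^2\preccurlyeq RH$. Hence $A\preccurlyeq2I$ and $f\le2$.

The numbers $d\ge0$ that satisfy the inequality of Lemma 1 form an interval containing $0$. By (1), $\varepsilon f$ lies in this interval. Therefore
$$\varepsilon^{3/2}(T+1)f\le\tfrac1{\sqrt2}+2\sqrt f\le4 .\qquad∎$$

### B.2 Proof of Theorem 2

Let $\rho=\gamma R$. If $\rho<1$, work in dimension one. Take $X=\sqrt R$ with probability $1/(\rho\varepsilon T)$, and $X=0$ otherwise. For $|\theta_*|=1$,
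$$2\gamma T\mathsf f_T=\frac{(1-1/T)^T}{\varepsilon}\longrightarrow\frac1{e\varepsilon}\ge\frac{\varepsilon^{-3/2}}e,$$
which suffices.

Suppose now $\rho\ge1$. Set $n=\lfloor1/\varepsilon\rfloor$ and $\lambda=n/2$. Fix $\Lambda>0$ and an integer $N\ge2$. Take orthogonal spaces $V_1,\dots,V_{n+1}$ of dimensions $d_j=N^{2j}$, and a unit vector $\theta_*\in V_1$. Let the $u_j$ be independent, with $u_j$ uniform among the signed basis vectors of $V_j$. For large $T$, define $X=\sqrt R\,U$ by
$$U=\begin{cases}N^{-1/2}u_j+(1-1/N)^{1/2}u_{j+1}&\text{with probability }\lambda Nd_j/(\rho T),\quad1\le j\le n,\\ u_{n+1}&\text{with probability }\Lambda d_{n+1}/(\rho T),\\0&\text{otherwise.}\end{cases}$$

Let $m_i$ be the expected squared norm of the component of $\eta_t$ in $V_i$. An update with $U=\sum_i\sqrt{s_i}\,u_i$ changes $m_i$ by
$$-2\rho s_i\frac{m_i}{d_i}+\rho^2s_i\sum_ls_l\frac{m_l}{d_l}.$$
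So each step multiplies the vector $m$ by $I+\mathcal G_N/T$, where the matrix $\mathcal G_N$ does not depend on $T$. Let $T\to\infty$ and then $N\to\infty$. The final vector converges to the value at time $1$ of the solution of
$$\dot m_1=-2\lambda m_1,\qquad\dot m_j=\rho\lambda m_{j-1}-2\lambda m_j\quad(2\le j\le n),\qquad\dot m_{n+1}=\rho\lambda m_n-\varepsilon\Lambda m_{n+1},$$
started from $(1,0,\dots,0)$. This solution has $m_n(1)=e^{-2\lambda}(\rho\lambda)^{n-1}/(n-1)!$.

The features $\sqrt R\,u_{n+1}$ alone give $2\gamma T\mathsf f_T\ge\Lambda m_{n+1}$. As $\Lambda\to\infty$,
$$\Lambda m_{n+1}(1)=\Lambda\int_0^1e^{-\varepsilon\Lambda(1-s)}\rho\lambda m_n(s)\,ds\ \longrightarrow\ \frac{\rho\lambda m_n(1)}\varepsilon=\frac{(1-\varepsilon/2)^n}{\varepsilon}\cdot\frac{n^{n+1}e^{-n}}{n!}.$$
We have $(1-\varepsilon/2)^n\ge\frac12$, $n!\le e\sqrt n\,(n/e)^n$ and $n\ge1/(2\varepsilon)$. So the limit is at least $\varepsilon^{-3/2}/(2\sqrt2e)>\varepsilon^{-3/2}/8$. Choose $\Lambda$, then $N$, then $T$ large enough. ∎

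### B.3 Proof of Corollary 1

The bound on $\mathsf e_t$ follows [10]. Expanding one step gives
$$\mathbb E\|H^{-\alpha/2}\eta_{t+1}\|^2\le\mathbb E\|H^{-\alpha/2}\eta_t\|^2+2\gamma^2R_\alpha\mathsf f_t .$$
By (1), $\mathbb E\|H^{-\alpha/2}\eta_t\|^2\le K$ for all $t$. Hölder's inequality then yields $\mathsf e_t^{1+\alpha}\le K(2\mathsf f_t)^\alpha$. Using (1) again,
$$\mathsf e_t-\mathsf e_{t+1}\ge\gamma\varepsilon K^{-1/\alpha}\mathsf e_t^{1+1/\alpha}.$$
By convexity of $x\mapsto x^{-1/\alpha}$, the quantity $\mathsf e_t^{-1/\alpha}$ increases by at least $\gamma\varepsilon K^{-1/\alpha}$ per step. Thus $\mathsf e_t\le K(\gamma\varepsilon t)^{-\alpha}$. To conclude, apply Theorem 1 conditionally to the run started at time $\lceil T/2\rceil$. ∎

### B.4 Proof of Theorem 3

Assumption 2 gives $\langle\nabla\mathcal R(\theta),\theta-\theta_*\rangle\ge\mathcal R(\theta)+G(\theta)/(2L)$. Using $\mathbb E\gamma_t^2=\frac43\gamma^2$, $\gamma L\le1$ and (4),
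$$\mathsf e_t-\mathsf e_{t+1}\ge2\gamma\mathsf f_t-\tfrac12\gamma^2\mathbb EG(\theta_t)-12\gamma^2\sigma_*^2\ge\gamma\mathsf f_t-12\gamma^2\sigma_*^2.\tag{6}$$
Hence $\mathsf e_{T+1}+\gamma\sum_{t\le T}\mathsf f_t\le\mathsf e_0+12(T+1)\gamma^2\sigma_*^2$. By Lemma 2,
$$(T+1)(\mathsf e_T-\mathsf e_{T+1})\le3\mathsf e_{T+1}+W/3\le3\mathsf e_0+44(T+1)\gamma^2\sigma_*^2 .$$
Combine this with (6) at $t=T$. ∎

## C Proof of Theorem 4

### C.1 Reductions

The one-dimensional loss $(\theta-\theta_*)^2/(4\gamma T)$ is $L$-smooth and has final risk at least $\theta_*^2/(16\gamma T)$. This proves the theorem when $T$ is bounded or $(\gamma L)^2\ln T\le1$. We may therefore assume that $T$ exceeds a universal constant and that
$$\rho:=\min(1,\gamma L)\ge(\ln T)^{-1/2}.$$
Below, $C$ denotes universal constants and $\tilde O$ hides fixed powers of $\ln T$. All estimates are uniform in $\rho$.

We construct convex $\rho$-smooth functions $f_z$ with minimum value $0$ at the origin, and a starting point $x_\emptyset$ for SGD with step-size $1$. The losses of the theorem are then $\ell(\theta,z)=f_z(\theta+x_\emptyset)/\gamma$, with $\theta_*=-x_\emptyset$. We use one published result.

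**Interpolation theorem [13].** *Let $(x_i,g_i,F_i)$ be finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. There is a convex $\rho$-smooth $f$ with $f(x_i)=F_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if, for all $i,j$,*
$$F_j-F_i-\langle g_i,x_j-x_i\rangle-\frac1{2\rho}\|g_i-g_j\|^2\ge0.\tag{7}$$

### C.2 A sliding profile

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let
$$J=\lfloor\tfrac14\log_2T\rfloor,\qquad s_j=2^{-j}T,\qquad h_j(t)=\chi\Big(\frac{t-T}{s_j}\Big),\qquad h=\sum_{j=1}^Jh_j .$$
This is the classical example showing that the Sobolev space $H^{1/2}(\mathbb R)$ does not embed in $L^\infty$. It satisfies $h(T)=J$. If $i<j$ and $h_j(t)>0$, then $h_i(t)=1$. Since $\|h_j^{(m)}\|_2\le Cs_j^{1/2-m}$ for $m\le 2$, and $s_J\ge T^{3/4}$,
$$\|h\|_2\le CT^{1/2},\quad\|h'\|_2\le CT^{-3/8},\quad\|h''\|_2\le CT^{-9/8},\quad\|h'\|_\infty\le CT^{-3/4}.\tag{8}$$
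Let $u_t=h(t+\cdot)$ and $\dot u_t=h'(t+\cdot)$, viewed in $L^2(\mathbb R_+)$. For $\kappa\in(0,1/16]$, set
$$N_t=h(t)+\frac{\sqrt J}\kappa,\qquad\psi_t=\frac14\sum_jh_j(t)^2,\qquad\varphi_t=\psi_t+\kappa N_t^2 .$$

**Lemma 3.** *There are vectors $p_t,q_t$ in a Hilbert space $\mathcal K$ with*
$$\|p_t\|+\|q_t\|\le C\kappa N_t,\qquad\|p_{t+1}-p_t\|+\|q_{t+1}-q_t\|=\tilde O(T^{-3/4}),$$
*uniformly in $\kappa$, such that $S(t,t')=\langle p_t,q_{t'}\rangle-\langle p_{t'},q_t\rangle$ satisfies, for all $t,t'$,*
$$\varphi_{t'}-\varphi_t+\langle\dot u_t,u_{t'}-u_t\rangle-S(t,t')\ge\kappa(N_t-N_{t'})^2.\tag{9}$$

*Proof.* We take $p=(p^1,p^2)$ and $q=(q^1,q^2)$, so that $S=S^1+S^2$.

**First pair.** Let $\pi_{ij}$ equal $1$, $\frac12$ or $0$ according as $i<j$, $i=j$ or $i>j$. In $L^2(\mathbb R_+)^J$, define
$$p_t^1=\Big(\sqrt{s_j}\sum_i\pi_{ij}h_i'(t+\cdot)\Big)_{j\le J},\qquad q_t^1=\Big(\frac{h_j(t+\cdot)}{\sqrt{s_j}}\Big)_{j\le J}.$$
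The $j$-th components have norm at most $C$, and their $t$-derivatives have norm at most $C/s_j$. Since $\sqrt J\le\kappa N_t$, the required bounds hold for this pair.

Let $I_{ij}(t,t')=\int_0^\infty h_i'(t+y)h_j(t'+y)\,dy$. Integration by parts gives
$$I_{ji}(t,t')=-I_{ij}(t',t)-h_j(t)h_i(t').$$
As $\pi_{ij}+\pi_{ji}=1$, it follows that
$$\langle\dot u_t,u_{t'}\rangle=\sum_{i,j}\pi_{ij}(I_{ij}+I_{ji})(t,t')=S^1(t,t')-\sum_{i,j}\pi_{ij}h_j(t)h_i(t').$$
Subtract the same identity at $t'=t$, and put $d_i=h_i(t)-h_i(t')$. We get
$$\psi_{t'}-\psi_t+\langle\dot u_t,u_{t'}-u_t\rangle-S^1(t,t')=\sum_{i<j}h_j(t)d_i+\frac14\sum_jd_j^2\ \ge\ \frac14(N_t-N_{t'})_+^2.\tag{10}$$
To see the inequality, note that $h_j(t)d_i=h_j(t)(1-h_i(t'))\ge0$ for $i<j$. This settles the case $N_t\le N_{t'}$. If $N_t>N_{t'}$, then all $d_i\ge0$, because each sequence $(h_j(t))_j$ has the form $(1,\dots,1,*,0,\dots,0)$. In that case $h_j(t)d_i\ge d_id_j$, and $\sum_id_i=N_t-N_{t'}$.

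**Second pair.** Let $\omega=1/(16\kappa)\ge1$. The finite measure $\mu(dy)=\frac4\pi y(1+y^2)^{-2}dy$ on $\mathbb R_+$ satisfies $\int\sin(ay)\,\mu(dy)=ae^{-|a|}$. In $L^2(\mu)$, define
$$p_t^2(y)=\sqrt{32}\,\kappa N_t\cos(y\omega\ln N_t),\qquad q_t^2(y)=\sqrt{32}\,\kappa N_t\sin(y\omega\ln N_t).$$
The norm bound is clear. Both $N_t$ and $\omega\ln N_t$ change by $O(T^{-3/4})$ per unit of time, and $\kappa N_t\le2J$. Also $\int\min(4,a^2y^2)\,\mu(dy)\le Ca^2\ln(1/a)$ for $0<a\le\frac12$. This gives the increment bound.

Write $\delta=\ln(N_{t'}/N_t)$. Then $S^2(t,t')=2\kappa N_tN_{t'}\,\delta e^{-\omega|\delta|}$, so
$$P:=\kappa(N_{t'}^2-N_t^2)-S^2(t,t')=2\kappa N_tN_{t'}\big(\sinh\delta-\delta e^{-\omega|\delta|}\big).$$
For $\delta\ge0$,
$$\sinh\delta-\delta e^{-\omega\delta}-(\cosh\delta-1)=1-e^{-\delta}-\delta e^{-\omega\delta}\in[0,\omega\delta^2].$$
Moreover $\delta^2\le2(\cosh\delta-1)$ and $(N_t-N_{t'})^2=2N_tN_{t'}(\cosh\delta-1)$. Since $P$ is antisymmetric in $(t,t')$, it has the sign of $\delta$, and
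$$\kappa(N_t-N_{t'})^2\le|P|\le\kappa(1+2\omega)(N_t-N_{t'})^2\le\tfrac3{16}(N_t-N_{t'})^2 .$$
Adding $P$ to (10) proves (9), because $\frac14-\frac3{16}\ge\kappa$. ∎

### C.3 Storing past observations

Let $\tau=T^{3/8}$, $r=1-1/\tau$ and $\alpha_k=r^k(1-r^k)$. Choose $\lambda>0$ such that
$$\lambda^2\sum_{k\ge0}\alpha_k\alpha_{k+1}(r^k-r^{k+1})=2.$$
The sum tends to $\int_0^1x^2(1-x)^2dx=1/30$ as $T\to\infty$, so $\lambda\le C$. Define linear maps from $\mathbb R\times\mathcal K^2$ to $\mathbb R\times\mathcal K$ by
$$E_k(\nu,p,q)=\big(r^k\nu,\ \lambda\alpha_k(r^kp+q)\big),\qquad k\ge0.$$

Write $\Delta$ for the difference in $k$, so that $\Delta E_k=E_k-E_{k+1}$. The entries of $E_k$ are combinations of $r^k$, $r^{2k}$ and $r^{3k}$. Hence, for $m=0,1,2$, the first component of $\Delta^mE_k(\nu,p,q)$ equals $\tau^{-m}r^k\nu$, and the second has norm at most $C\tau^{-m}r^k(\|p\|+\|q\|)$. In particular,
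$$\|\Delta^mE_k\|\le C\tau^{-m}r^k.\tag{11}$$

Set $\nu_t=M\kappa N_t$ and $\xi_t=(\nu_t,p_t,q_t)$. By Lemma 3, we can fix a universal $M\ge1$ such that the second component of $\Delta^mE_k\xi_t$ has norm at most half the first, for $m=1,2$. We then fix
$$\kappa=\frac{\rho}{16M^2}.$$
With these choices,
$$\nu_t\ge\sqrt J,\qquad\|\xi_t\|=\tilde O(1),\qquad\|\xi_{t+1}-\xi_t\|=\tilde O(T^{-3/4}).\tag{12}$$

An observation of age $k$ at time $t$ will be stored as $a_k^t=E_k\xi_t$. Its decrement during the next step is
$$g_k^t=a_k^t-a_{k+1}^{t+1}=\Delta E_k\xi_t+E_{k+1}(\xi_t-\xi_{t+1}).\tag{13}$$
Put also $\tilde a_k^t=a_k^t-g_k^t/\rho$ and $b(\xi,\xi')=\sum_{k\ge0}\langle\Delta E_k\xi,E_k\xi'\rangle$.

**Lemma 4.** *For large $T$, the following hold for all $t,t'$.*

*(a) $\langle\Delta g_i^t,\Delta\tilde a_j^{t'}\rangle\ge0$ for all $i,j\ge0$.*

*(b) $b(\xi,\xi)\ge0$ for all $\xi$, and*
$$\tfrac12b(\xi_{t'},\xi_{t'})-\tfrac12b(\xi_t,\xi_t)+b(\xi_t,\xi_t-\xi_{t'})\ge-S(t,t').$$

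*Proof.* (a) By (11)–(13),
$$\Delta g_k^t=\Delta^2E_k\xi_t+\tau^{-2}r^k\,\tilde O(T^{-3/8}),\qquad\Delta\tilde a_k^t=\Delta E_k\xi_t+\tau^{-1}r^k\,\tilde O(T^{-3/8}).$$
By the choice of $M$, and since $\nu_t\ge1$, both vectors lie in the cone $\{(s,v):s\ge\|v\|\}$ for large $T$. Any two vectors of this cone have a nonnegative inner product.

(b) Telescoping gives $b(\xi,\xi)=\frac12\|E_0\xi\|^2+\frac12\sum_k\|\Delta E_k\xi\|^2\ge0$. Only the cross terms between $p$ and $q$ contribute to the antisymmetric part of $b$, and
$$b(\xi_t,\xi_{t'})-b(\xi_{t'},\xi_t)=\lambda^2\sum_k\alpha_k\alpha_{k+1}(r^k-r^{k+1})\,S(t,t')=2S(t,t').$$
So the left-hand side in (b) equals $\frac12b(\xi_t-\xi_{t'},\xi_t-\xi_{t'})-S(t,t')$. ∎

### C.4 The iterates

Observations are uniform on $\mathcal Z=\{1,\dots,(T+1)^2\}$. A *history* is a sequence $w=(z_1,\dots,z_t)$ of distinct elements of $\mathcal Z$, with $0\le t\le T+1$. We extend it to the past by $z_s=s$ for $s\le0$, and say that $z_{t-k}$ has *age* $k$ in $w$.

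Let $v^2=3J/(\kappa T)$. The state $x_w$ has four orthogonal components:

1. the *scalar* $v(2T-t)$;
2. the *profile* $u_t$;
3. the *counter* $c_w=\sum_{s=1}^t(1-1/T)^{t-s}e_{z_s}\in\mathbb R^{\mathcal Z}$, where $(e_z)$ is the canonical basis;
4. the *memory*, which has one block $\mathbb R\times\mathcal K$ for each index in $\mathcal Z\cup\{0,-1,-2,\dots\}$. The block of age $k$ contains $a_k^t$, and unused blocks contain $0$.

There are finitely many states, so they span a Euclidean space. For $t\le T$ and $z\in\mathcal Z$ not occurring in $w$, define
$$g_{w,z}=x_w-x_{wz},\qquad F_w=v^2(T-t)+\varphi_t+\frac{\|c_w\|^2}{2T}+\frac12b(\xi_t,\xi_t).$$
The first three components of $g_{w,z}$ are $v$, $u_t-u_{t+1}$ and $c_w/T-e_z$. Its memory contains $g_k^t$ in the block of age $k$, and $-(\nu_{t+1},0)$ in block $z$.

Fix $z\in\mathcal Z$. We verify (7) for the triple $(0,0,0)$ together with all triples $(x_w,g_{w,z},F_w)$, where $w$ has length at most $T$ and avoids $z$.

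### C.5 The inequalities between two histories

Let $w,w'$ have lengths $t,t'$, and let $n=|t-t'|$. The left-hand side of (7), with $i=w$ and $j=w'$, is a sum of four contributions.

**Scalar.** The contribution is zero.

**Profile.** We have $\|u_{t+1}-u_t-\dot u_t\|\le\|h''\|_2$ and $\|u_{t'}-u_t\|\le n\|h'\|_2$. The two gradients differ in norm by at most $\min(2\|h'\|_2,\,n\|h''\|_2)$. By (8) and (9), the contribution is at least
$$S(t,t')+\kappa(N_t-N_{t'})^2-n\,\tilde O(T^{-3/2}).$$

**Counter.** The vector $e_z$ is orthogonal to both counters. At least $n$ observations occur in exactly one of the two histories, and $(1-1/T)^{2T}\ge1/16$. So the contribution is
$$\Big(\frac1{2T}-\frac1{2\rho T^2}\Big)\|c_w-c_{w'}\|^2\ge\frac n{64T}.$$

**Memory.** Block $z$ is empty in both states. By (12), it contributes
$$-\frac{(\nu_{t+1}-\nu_{t'+1})^2}{2\rho}\ge-\frac{(\nu_t-\nu_{t'})^2}\rho-n\,\tilde O(T^{-3/2})=-\frac\kappa{16}(N_t-N_{t'})^2-n\,\tilde O(T^{-3/2}).$$

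On the other blocks, write $a,a'$ for the two memories and $g,g'$ for the two gradients. Together with the function values, they contribute
$$\tfrac12b(\xi_{t'},\xi_{t'})-\tfrac12b(\xi_t,\xi_t)+\langle g,a\rangle-\frac{\|g\|^2+\|g'\|^2}{2\rho}-\langle g,a'-g'/\rho\rangle.\tag{14}$$
Only the last term depends on which observations the histories share. We bound it by a rearrangement argument of Hoeffding–Fréchet type.

Let $n_{ij}$ be the number of blocks of age at most $i$ in $w$ and at most $j$ in $w'$. Then $n_{ij}\le1+\min(i,j)$. Write $g_k^t=\sum_{i\ge k}\Delta g_i^t$, and similarly for $\tilde a_k^{t'}$. All the series converge absolutely by (11), and Lemma 4(a) gives
$$\begin{aligned}\langle g,a'-g'/\rho\rangle&=\sum_{i,j}n_{ij}\langle\Delta g_i^t,\Delta\tilde a_j^{t'}\rangle\\&\le\sum_{i,j}\big(1+\min(i,j)\big)\langle\Delta g_i^t,\Delta\tilde a_j^{t'}\rangle=\sum_k\langle g_k^t,\tilde a_k^{t'}\rangle.\end{aligned}$$
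Hence (14) is at least
$$\tfrac12b(\xi_{t'},\xi_{t'})-\tfrac12b(\xi_t,\xi_t)+\sum_k\langle g_k^t,a_k^t-a_k^{t'}\rangle-\frac1{2\rho}\sum_k\|g_k^t-g_k^{t'}\|^2.$$

Both sums vanish when $n=0$. For $n\ge1$, (12) shows that $\|\xi_t-\xi_{t'}\|$ and its square are both at most $n\,\tilde O(T^{-3/4})$. By (11) and (13),
$$\Big|\sum_k\langle g_k^t,a_k^t-a_k^{t'}\rangle-b(\xi_t,\xi_t-\xi_{t'})\Big|\le n\,\tilde O(\tau T^{-3/2}),$$
$$\sum_k\|g_k^t-g_k^{t'}\|^2\le n\,\tilde O\big(\tau^{-1}T^{-3/4}+\tau T^{-3/2}\big).$$
Since $\tau=T^{3/8}$, both errors are $n\,\tilde O(T^{-9/8})$. By Lemma 4(b), (14) is at least $-S(t,t')-n\,\tilde O(T^{-9/8})$.

**Total.** The terms $S(t,t')$ cancel. The sum of the four contributions is at least
$$\frac{15}{16}\kappa(N_t-N_{t'})^2+n\Big(\frac1{64T}-\tilde O(T^{-9/8})\Big),$$
which is nonnegative for large $T$.

### C.6 The inequalities involving the origin

By (8) and (11)–(13), $\|g_{w,z}\|^2=\nu_t^2+1+o(1)\le2\nu_t^2$. Therefore
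$$\frac1{2\rho}\|g_{w,z}\|^2\le\frac\kappa{16}N_t^2\le F_w,$$
which is (7) with $i$ the origin.

For the other order, we bound $\langle g_{w,z},x_w\rangle-F_w$ component by component.

- The scalar gives $v^2T=3J/\kappa$.
- The profile gives $\frac12h(t)^2-\varphi_t+o(1)$, since $-\langle\dot u_t,u_t\rangle=\frac12h(t)^2$ and $\|h''\|_2\|h\|_2=o(1)$.
- The counter gives $\|c_w\|^2/(2T)\ge0$.
- The memory gives $\frac12b(\xi_t,\xi_t)+\tilde O(\tau T^{-3/4})\ge-o(1)$.

Now $\psi_t\le J/4$ and $\kappa N_t^2\le h(t)^2/8+2J/\kappa$. So, for large $T$,
$$\langle g_{w,z},x_w\rangle-F_w-\frac{\|g_{w,z}\|^2}{2\rho}\ge\frac{3J}\kappa+\frac{h(t)^2}2-\frac J4-\frac{17}{16}\Big(\frac{h(t)^2}8+\frac{2J}\kappa\Big)-o(1)\ge0 .$$

### C.7 Conclusion of the proof

For each $z\in\mathcal Z$, the interpolation theorem provides a convex $\rho$-smooth function $f_z$ with the prescribed values and gradients. It satisfies $f_z(0)=0$ and $\nabla f_z(0)=0$, so it is nonnegative and minimized at the origin.

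With probability at least $1/2$, the samples $z_1,\dots,z_{T+1}$ are distinct. On this event, SGD with step-size $1$ started at $x_\emptyset$ visits the states $x_{(z_1,\dots,z_t)}$, because $x_w-\nabla f_z(x_w)=x_{wz}$. The loss of its $T$-th iterate on the fresh sample $z_{T+1}$ is then
$$F_{(z_1,\dots,z_T)}\ge\kappa N_T^2\ge\kappa J^2.$$
Finally,
$$\|x_\emptyset\|^2=4v^2T^2+O(T)+\tilde O(\tau)\le13JT/\kappa .$$
Returning to the losses $\ell$,
$$\mathbb E\mathcal R(\theta_T)\ge\frac{\kappa J^2}{2\gamma}\ge\frac{\kappa^2J}{26\,\gamma T}\,\|\theta_*\|^2 .$$
Here $\kappa\ge\gamma L/(32M^2)$, $J\ge\frac14\ln T$ for large $T$, and $(\gamma L)^2\ln T\ge1$. This proves Theorem 4. ∎
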